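\documentclass[10pt,conference]{IEEEtran}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\usepackage{amsmath,amssymb,cite}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{Worst-Case Decoder Error Probability of Rank Metric Codes under Crisscross Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the known bound $O(q^{-t^2})$ on the decoder error probability of maximum rank distance (MRD) codes with error correction capability $t$ extends to actual crisscross errors, that is, to rows and columns filled with uniformly random symbols. We allow nonlinear codes and consider the worst transmitted codeword. For every $q$ and $t$, we construct an MRD code of tall arrays with a codeword at which any $t+1$ corrupted rows cause a decoder error with probability \emph{greater than $1-q^{-t}$}. We then consider all codes of $m\times n$ arrays with minimum rank distance at least $2t+1$, where $n\geq 12t$ and $\delta=m-n\geq 0$. For $\delta<t$, the largest decoder error probability is within a factor of $4$ of $q^{-\lceil (t+1+\delta)/2\rceil\lceil (t+1-\delta)/2\rceil}$, so the exponent for square arrays is about $t^2/4$. For $\delta>t$, it is close to one. For linear codes, we show that $t+1$ corrupted rows cause a decoder error with probability less than $7q^{-t}$.
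\end{abstract}

\section{Introduction}\label{sec:intro}
Codes in the rank metric \cite{delsarte,gabidulin,roth91} protect an $m\times n$ array over $\GF(q)$ against crisscross errors, which corrupt a few of its rows and columns. If the minimum rank distance is $2t+1$, a bounded distance decoder corrects any $t$ corrupted lines. With more corrupted lines the decoder may declare a failure, or it may return a wrong codeword. The latter event, a decoder error, is the more harmful one because it goes unnoticed.

Adapting the analysis of Reed--Solomon codes in \cite{mceliece}, Gadouleau and Yan \cite{gy06} proved that linear maximum rank distance (MRD) codes with $n\leq m$ have decoder error probability $O(q^{-t^2})$ when the error is uniform among the matrices of a given rank. They proposed this channel as an approximation of crisscross errors. The bound was extended to nonlinear MRD codes in \cite{gy08}. The strongest version we know is \cite[Proposition~1]{gy09}. It gives $O(q^{-t(m-n+t)})$ for every code and every transmitted codeword, provided that errors with the same row space are equiprobable. This covers errors confined to columns. By transposition it gives $O(q^{-t(n-m+t)})$ for errors confined to rows, which is trivial when $m\geq n+t$. It does not cover errors in both rows and columns.

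We determine how far these bounds extend to crisscross errors. As in \cite{roth97}, the corrupted symbols are uniformly random. As in \cite{gy08,gy09}, codes may be nonlinear and a bound has to hold for every transmitted codeword. We obtain the following results.
\begin{itemize}
\item Every code $L$ with minimum rank distance at least $d$ is contained in an MRD code with distance $d$ and the same array size, provided that $m\geq(2d+1)n+2\log_q|L|$ (Proposition~\ref{prop:completion}).

\item For MRD codes of unrestricted shape, no bound smaller than one holds. For all $q$ and $t$ there is an MRD code with $n=O(t\log t)$ and $m=O(t^2\log t)$, and a codeword at which any $t+1$ corrupted rows cause a decoder error with probability greater than $1-q^{-t}$. For one prescribed set of rows, $n=3t+1$ and $m=O(t^2)$ suffice (Corollaries~\ref{cor:fixed} and~\ref{cor:all}). Nonlinearity is needed, since for linear codes the same probability is below $7q^{-t}$ (Proposition~\ref{prop:linear}).

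\item For $12t\leq n\leq m$ and $m-n\neq t$, we find the largest decoder error probability over all codes, codewords and sets of corrupted lines, up to a factor of $4$ (Proposition~\ref{prop:main}). For square arrays it is $(1+o(1))q^{-\lceil (t+1)/2\rceil^2}$ as $t\to\infty$. It is attained to this accuracy by codes whose size is at least $1-q^{-n^2/2}$ times that of an MRD code.
\end{itemize}
Thus extra rows improve the bound of \cite{gy09} for errors of equal rank, but they make the worst case of crisscross errors worse. Our results are consistent with the inequalities of \cite{gy06,gy08,gy09}. What fails is the approximation of one channel by the other.

Section~\ref{sec:preliminaries} fixes the notation and the channel. Section~\ref{sec:properties} proves the completion result and two counting lemmas. Section~\ref{sec:rows} treats MRD codes under row errors, and Section~\ref{sec:general} gives matching bounds for general crisscross errors. Section~\ref{sec:numerical} evaluates the bounds for binary codes.

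\section{Preliminaries}\label{sec:preliminaries}
\subsection{Rank metric and MRD codes}
A code is a subset of $\GF(q)^{m\times n}$, and the distance between ${\bf x}$ and ${\bf y}$ is $\rk({\bf x}-{\bf y})$. We assume $n\leq m$ unless stated otherwise, and we write $\delta=m-n$. A code with minimum distance $d$ has at most $q^{mk}$ codewords, where $k=n-d+1$, and it is MRD if equality holds. Gabidulin codes are $\GF(q^m)$-linear MRD codes in $\GF(q^m)^n$, and they exist for all $d\leq n\leq m$ \cite{delsarte,gabidulin,roth91}.

View matrices as linear maps from $\GF(q)^n$ to $\GF(q)^m$. Two of them are at distance less than $d$ exactly when they agree on some subspace of dimension $k$. This gives the basic combinatorial property of \cite{gy06} together with its converse.
\begin{lemma}\label{lemma:basic}
A code $C$ is MRD with minimum distance $d$ if and only if, for every $k$-dimensional subspace $K$ of $\GF(q)^n$, restriction to $K$ is a bijection from $C$ to $\Hom(K,\GF(q)^m)$.
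\end{lemma}
In particular, any $k$ columns of an MRD code take each possible value exactly once. The same holds for the rows of its transpose.

The number of linearly independent $u$-tuples in $\GF(q)^N$ is $A(N,u)=\prod_{i=0}^{u-1}(q^N-q^i)$, and the number of $u$-dimensional subspaces is ${N\brack u}=A(N,u)/A(u,u)$. Put $\kappa_j=\prod_{i>j}(1-q^{-i})^{-1}$. This sequence decreases to $1$, and $\kappa_0<3.47$. For $0\leq u\leq N$,
\begin{equation}\label{eq:A}
 \frac{A(N,u)}{q^{Nu}}\geq\frac{1}{\kappa_{N-u}},\qquad
 \frac{A(N,u)}{q^{Nu}}>1-q^{u-N}.
\end{equation}
The left-hand side is the probability that $u$ uniformly random vectors are linearly independent. It follows that ${N\brack u}\leq\kappa_0q^{u(N-u)}$, and that a ball of radius $t$ has volume
\begin{equation}\label{eq:V}
 V_t\leq{n\brack t}q^{mt}\leq\kappa_0q^{t(m+n-t)}.
\end{equation}
In this notation the bound of \cite{gy06} is $\kappa_0^2q^{-t^2}$.

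\subsection{Crisscross errors}
Let $I$ be a set of $a$ rows and $J$ a set of $b$ columns, and put $u=a+b$. We write $\pi({\bf x})$ for the matrix ${\bf x}$ with these lines deleted. The errors confined to these lines form the space $S_{I,J}=\ker\pi$, which has dimension $a(n-b)+bm$.

\begin{definition}[Decoder error probability]
Let $t\geq1$, let $C$ have minimum distance at least $2t+1$, and suppose that ${\bf c}\in C$ is sent. For ${\bf E}$ uniform in $S_{I,J}$, we denote by $P_E(t;I,J)$ the probability that ${\bf c}+{\bf E}$ is within distance $t$ of a codeword other than ${\bf c}$. For fixed $q,m,n$, its maximum over $C$, ${\bf c}$, $|I|=a$ and $|J|=b$ is $P^*(t;a,b)$. We also put $P^*(t)=\max_{a,b}P^*(t;a,b)$.
\end{definition}

The lines are thus chosen first and filled afterwards. By translating the code, we always take ${\bf c}={\bf 0}$. Note that $P_E(t;I,J)=0$ for $u\leq t$.

\section{Properties of rank metric codes}\label{sec:properties}
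\subsection{Completion to an MRD code}
We first show that a small code can be completed to an MRD code. The tool is switching, which replaces a subcode by another with the same parameters. It was developed for MRD codes by Shi, Krotov and \"Ozbudak \cite{shi}. The idea of switching, for each prescribed word, a subcode determined by its syndrome is taken from Potapov's embedding of Hamming metric codes in MDS codes over larger alphabets \cite{potapov}; see also \cite{avgustinovich}. Here a random choice makes these subcodes disjoint without enlarging the array.

Let $2\leq d\leq n$, $Q=q^n$, $\FF=\GF(Q)$ and $V=\FF^{\ell}$. A word ${\bf x}=(x_1,\ldots,x_n)\in V^n$ is an $n\ell\times n$ matrix over $\GF(q)$. It is also the $\FF$-linear map from $\FF^n$ to $V$ that sends ${\bf h}$ to $\sum_jh_jx_j$. In this subsection, subspaces of $V$ and $\FF^n$ and maps between them are $\FF$-linear.

An elementary linear subspace (ELS) of $\FF^n$ is one spanned by vectors of $\GF(q)^n$ \cite{gy06}. A $\GF(q)$-linear map from a subspace of $\GF(q)^n$ to $V$ extends uniquely to the ELS that this subspace spans. Hence, by Lemma~\ref{lemma:basic}, a code in $V^n$ is MRD with distance $d$ if and only if it restricts bijectively onto $\Hom(K,V)$ for every ELS $K$ of dimension $k$.

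Fix a Gabidulin code $H\subset\FF^n$ of dimension $d-1$. Its nonzero vectors have rank at least $k+1$, whereas the vectors of such a $K$ have rank at most $k$. Therefore
\begin{equation}\label{eq:HK}
 H\oplus K=\FF^n\quad\mbox{for every ELS $K$ of dimension $k$.}
\end{equation}

\begin{lemma}[Simultaneous switching]\label{lemma:switch}
Let $L\subset V^n$ and $\theta\in\Hom(H,V)$. For ${\bf x}\in L$, let $R_{\bf x}$ be the image of ${\bf x}|_H-\theta$. Suppose that
\begin{equation}\label{eq:disjoint}
 ({\bf x}-{\bf y})(\FF^n)\not\subset R_{\bf x}+R_{\bf y}
\end{equation}
for all distinct ${\bf x},{\bf y}\in L$. Then $L$ is contained in an MRD code in $V^n$ with minimum distance $d$.
\end{lemma}
\begin{proof}
By (\ref{eq:HK}), the code $C_0=\{{\bf c}:{\bf c}|_H=\theta\}$ is MRD. By (\ref{eq:disjoint}), the sets $B_{\bf x}={\bf x}+\Hom(\FF^n,R_{\bf x})$ are pairwise disjoint. Put
$$
 T_{\bf x}=B_{\bf x}\cap C_0,\qquad
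 T'_{\bf x}=\{{\bf c}\in B_{\bf x}:{\bf c}|_H={\bf x}|_H\}.
$$
Let $K$ be an ELS of dimension $k$. Since $\theta-{\bf x}|_H$ takes its values in $R_{\bf x}$, (\ref{eq:HK}) shows that both $T_{\bf x}$ and $T'_{\bf x}$ restrict bijectively onto ${\bf x}|_K+\Hom(K,R_{\bf x})$. Replace each of the disjoint subsets $T_{\bf x}$ of $C_0$ by $T'_{\bf x}$. The new code still restricts bijectively onto $\Hom(K,V)$ for every $K$, so it is MRD. It contains $L$ because ${\bf x}\in T'_{\bf x}$.
\end{proof}

\begin{proposition}[Completion]\label{prop:completion}
Let $2\leq d\leq n$, and let $L\subset\GF(q)^{m\times n}$ be nonempty with all pairwise distances at least $d$. If
$$
 m\geq(2d+1)n+2\log_q|L|,
$$
then $L$ is contained in an MRD code in $\GF(q)^{m\times n}$ with minimum distance $d$.
\end{proposition}
\begin{proof}
Write $m=n\ell+m'$ with $n\leq m'<2n$. The hypothesis gives $Q^{2d-1-\ell}<|L|^{-2}$. Choose an invertible $m\times m$ matrix ${\bf G}$ and a map $\theta\in\Hom(H,V)$ uniformly and independently. For ${\bf x}\in L$, let ${\bf x}_1\in V^n$ consist of the first $n\ell$ rows of ${\bf Gx}$, and let ${\bf x}_2$ consist of the other rows. Fix distinct ${\bf x},{\bf y}\in L$ and put ${\bf z}={\bf x}_1-{\bf y}_1$.

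The matrix ${\bf G}$ maps $d$ linearly independent columns of ${\bf x}-{\bf y}$ to a uniformly random linearly independent $d$-tuple. For $d$ unrestricted uniform vectors, the components in $V$ are linearly independent over $\FF$ with probability greater than $1-Q^{d-\ell}$, by (\ref{eq:A}). This event implies linear independence over $\GF(q)$, so conditioning on the latter cannot lower its probability. Hence $\dim{\bf z}(\FF^n)\geq d$, except with probability less than $Q^{d-\ell}$.

Given such a ${\bf G}$, choose a subspace $W$ of dimension $d$ with ${\bf z}(H)\subset W\subset{\bf z}(\FF^n)$. The map ${\bf x}_1|_H-\theta$ is uniform, so it sends each nonzero vector of $H$ into $W$ with probability $Q^{d-\ell}$. Thus $R_{{\bf x}_1}\cap W=\{0\}$, except with probability at most $(Q^{d-1}-1)Q^{d-\ell}$. When this holds, the inclusion $R_{{\bf y}_1}\subset R_{{\bf x}_1}+{\bf z}(H)$ gives
$$
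 W\cap(R_{{\bf x}_1}+R_{{\bf y}_1})\subset W\cap(R_{{\bf x}_1}+{\bf z}(H))={\bf z}(H).
$$
Since $\dim{\bf z}(H)<d$, the pair ${\bf x}_1,{\bf y}_1$ satisfies (\ref{eq:disjoint}).

Each pair therefore fails with probability less than $Q^{2d-1-\ell}$, and some ${\bf G}$ and $\theta$ work for all pairs. The words ${\bf x}_1$ are then distinct, and by Lemma~\ref{lemma:switch} they lie in an MRD code $C_1\subset V^n$.

We finish with the product construction of \cite[Theorem~4.3]{shi}. Let $C_2\subset\GF(q)^{m'\times n}$ be a Gabidulin code with distance $d$, and let $\phi:C_1\to\GF(q)^{m'\times n}$ be any function with $\phi({\bf x}_1)={\bf x}_2$ for all ${\bf x}\in L$. The matrices
$$
 {\bf G}^{-1}\begin{pmatrix}{\bf c}_1\\ \phi({\bf c}_1)+{\bf c}_2\end{pmatrix},
 \qquad{\bf c}_1\in C_1,\ {\bf c}_2\in C_2,
$$
are at pairwise distance at least $d$. There are $q^{mk}$ of them, and they include $L$.
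\end{proof}

\subsection{Codewords near a crisscross pattern}
The next two lemmas do not assume $n\leq m$, so $\delta$ may be negative. Let $C$ contain ${\bf 0}$ and have minimum distance at least $2t+1$. A nonzero codeword ${\bf c}$ can be within distance $t$ of an error in $S_{I,J}$ only if $\rk(\pi({\bf c}))=t-s$ for some $0\leq s\leq t$. Since $2t+1\leq\rk({\bf c})\leq u+t-s$, we then also have $s\leq u-t-1$. Adding the two upper bounds on $s$ gives
\begin{equation}\label{eq:s}
 2s<u.
\end{equation}
We put $M=\max\{m,n\}$ and
\begin{equation}\label{eq:p0}
 p_0=q^{-a(n-b-t)-b(m-t)}.
\end{equation}

\begin{lemma}\label{lemma:one}
Let $\rk(\pi({\bf c}))=t-s$ with $0\leq s\leq u$, and let ${\bf E}$ be uniform in $S_{I,J}$. The probability that $\rk({\bf c}-{\bf E})\leq t$ is at most $\binom{u}{s}q^{s(M-t)}p_0$. It equals $p_0$ when $s=0$.
\end{lemma}
\begin{proof}
Starting from $\pi({\bf c})$, reveal ${\bf c}-{\bf E}$ in $u$ steps: first $a$ uniform rows of length $n-b$, then $b$ uniform columns of length $m$. If the current rank is at most $t$, a row step leaves it unchanged with probability at most $q^{t-(n-b)}$, and a column step with probability at most $q^{t-m}$. Equality holds if the current rank is $t$. The product of these $u$ bounds is $p_0$, which settles the case $s=0$.

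In general, if the final rank is at most $t$, then the rank is unchanged outside some set of $s$ steps. There are $\binom{u}{s}$ such sets, and omitting one step multiplies the product by at most $q^{M-t}$.
\end{proof}

To count codewords we attach a subspace to each of them. This adapts the lifting of \cite{silva} and the use of subspace packings to bound constant-rank codes and list sizes \cite{gy10,wachter}.

\begin{lemma}\label{lemma:count}
Let $\delta\geq-t$, $0\leq s\leq t$, $2s<u$ and $g=\min\{b,t\}$. The number $N_s$ of codewords with $\rk(\pi({\bf c}))=t-s$ satisfies
$$
 N_s\leq\kappa_{t-g}\,q^{(u-2s)(n-b-t+s)+b(b+\delta)-g(g+\delta)}.
$$
\end{lemma}
\begin{proof}
Put $w=t-s$ and $h=u-2s$, and assume $N_s>0$. Let ${\bf c}_I$ be the submatrix of ${\bf c}$ in the rows of $I$ and the columns outside $J$. Let $\Gamma_{\bf c}\subset\GF(q)^{a+n-b}$ be the row space of
$$
 \begin{pmatrix}{\bf I}_a&{\bf c}_I\\ {\bf 0}&\pi({\bf c})\end{pmatrix}.
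$$
For the codewords being counted, it has dimension $a+w$. For two of them, $\Gamma_{\bf c}+\Gamma_{{\bf c}'}$ contains the rows of $({\bf I}_a\ {\bf c}_I)$, $({\bf 0}\ \ {\bf c}_I-{\bf c}'_I)$ and $({\bf 0}\ \ \pi({\bf c}-{\bf c}'))$. Deleting $b$ columns of ${\bf c}-{\bf c}'$ lowers its rank by at most $b$, so this sum has dimension at least $a+2t+1-b$. Hence $\dim(\Gamma_{\bf c}\cap\Gamma_{{\bf c}'})<h$.

First suppose $b-s\leq t$, which means $h\leq a+w$. A linearly independent $h$-tuple lies in at most one $\Gamma_{\bf c}$, so
$$
 N_s\leq\frac{q^{h(a+n-b)}}{A(a+w,h)}\leq\kappa_{t-b+s}\,q^{h(n-b-w)}.
$$
The claim follows, as $t-b+s\geq t-g$ and $b(b+\delta)\geq g(g+\delta)$.

Now suppose $b-s>t$, so that $g=t$. The space $\Gamma_{\bf c}$ is equivalent to the row space $W$ of $\pi({\bf c})$ together with the rows of ${\bf c}_I$ modulo $W$. It therefore takes at most $\kappa_0q^{(a+w)(n-b-w)}$ values. If two codewords give the same value, every row of their difference lies in $W\oplus\GF(q)^J$, which has dimension $w+b>2t$. Puncturing $2t$ coordinates of this space shows that at most $q^{m(w+b-2t)}$ codewords share a value. Since $h=(a+w)+(b-s-t)$, we obtain
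$$
 N_s\leq\kappa_0\,q^{h(n-b-w)+(b-s-t)(b-s+t+\delta)}.
$$
Both factors of the last product are positive and decrease with $s$. The product is thus at most $(b-t)(b+t+\delta)=b(b+\delta)-t(t+\delta)$.
\end{proof}

\section{Decoder error probability of MRD codes in case of row errors}\label{sec:rows}
In this section $J=\emptyset$. We surround ${\bf 0}$ with codewords whose decoding balls cover almost all errors in the corrupted rows, and then apply Proposition~\ref{prop:completion}. An auxiliary matrix $\Phi$ allows us to treat many sets of rows at once.

\begin{proposition}\label{prop:rows}
Let $1\leq t<v\leq n-2t$, and let $\mathcal I$ be a nonempty family of sets of rows with $t<|I|\leq v$ for all $I\in\mathcal I$. Suppose that
\begin{equation}\label{eq:m}
 m\geq(4t+3)n+2v(n-t)+2\log_q|\mathcal I|.
\end{equation}
Suppose also that there is a matrix $\Phi\in\GF(q)^{(n-2t)\times m}$ whose columns indexed by $I\cup I'$ are linearly independent for all $I,I'\in\mathcal I$. Then there is an MRD code in $\GF(q)^{m\times n}$ with minimum distance $2t+1$ that contains ${\bf 0}$ and satisfies, when ${\bf 0}$ is sent,
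\begin{equation}\label{eq:rows}
 P_E(t;I,\emptyset)>1-q^{2t+1-n}\quad\mbox{for all }I\in\mathcal I.
\end{equation}
The same bound holds for an error that is uniform among the matrices with a given column space, if this space has dimension greater than $t$ and is supported on some $I\in\mathcal I$.
\end{proposition}
\begin{proof}
Take a square Gabidulin code of order $n-t$ with distance $t+1$. The last $t$ rows of a codeword are a $\GF(q)$-linear function $f$ of the first $n-2t$ rows, which are arbitrary. For ${\bf X}\in\GF(q)^{m\times(n-t)}$ put ${\bf Z}_{\bf X}=f(\Phi{\bf X})$. The rows of $\Phi{\bf X}$ are combinations of those of ${\bf X}$. Moreover, $\Phi{\bf X}\neq{\bf 0}$ if ${\bf X}$ is nonzero and supported on the rows of some $I\cup I'$. For every such ${\bf X}$, therefore,
\begin{equation}\label{eq:inner}
 \rk\begin{pmatrix}{\bf X}\\ {\bf Z}_{\bf X}\end{pmatrix}\geq t+1.
\end{equation}

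Let $\mathcal X$ be the set of all ${\bf X}$ of rank greater than $t$ that are supported on some $I\in\mathcal I$. Then $|\mathcal X|+1\leq|\mathcal I|q^{v(n-t)}$. We choose matrices ${\bf Y}_{\bf X}\in\GF(q)^{m\times t}$ for ${\bf X}\in\mathcal X$ with two properties. First, ${\bf Y}_{\bf X}$ has rank $t$ on the rows where ${\bf X}$ vanishes. Second, for ${\bf X}\neq{\bf X}'$, the matrix $({\bf Y}_{\bf X}\ {\bf Y}_{{\bf X}'})$ has rank $2t$ on the rows where both ${\bf X}$ and ${\bf X}'$ vanish. These are at most $|\mathcal X|^2$ conditions. For a uniform choice, each fails with probability less than $q^{2t+2v-m}\leq q^{2n-m}$ by (\ref{eq:A}). So a valid choice exists by (\ref{eq:m}). Define
$$
 {\bf c}_{\bf X}=({\bf 0}\ \ {\bf X})+{\bf Y}_{\bf X}({\bf I}_t\ \ {\bf Z}_{\bf X}),
$$
and let $L$ consist of ${\bf 0}$ and all ${\bf c}_{\bf X}$ with ${\bf X}\in\mathcal X$.

We check the distances in $L$. By the first property, the row space of ${\bf c}_{\bf X}$ contains the rows of $({\bf I}_t\ {\bf Z}_{\bf X})$, and hence those of $({\bf 0}\ {\bf X})$. Thus $\rk({\bf c}_{\bf X})\geq t+\rk({\bf X})\geq2t+1$. By the second property, the row space of ${\bf c}_{\bf X}-{\bf c}_{{\bf X}'}$ contains the rows of both $({\bf I}_t\ {\bf Z}_{\bf X})$ and $({\bf I}_t\ {\bf Z}_{{\bf X}'})$. It hence contains those of $({\bf 0}\ \ {\bf X}-{\bf X}')$ and $({\bf 0}\ \ {\bf Z}_{{\bf X}-{\bf X}'})$, and by (\ref{eq:inner}) its dimension is at least $2t+1$. By (\ref{eq:m}) and Proposition~\ref{prop:completion}, $L$ lies in an MRD code with distance $2t+1$.

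Now let ${\bf E}=({\bf E}_1\ {\bf E}_2)\in S_{I,\emptyset}$, where ${\bf E}_1$ has $t$ columns. Consider the linear map ${\bf X}\mapsto{\bf X}+{\bf E}_1{\bf Z}_{\bf X}$ on the matrices supported on $I$. If ${\bf X}$ is in its kernel, the rows of ${\bf X}$ are combinations of the $t$ rows of ${\bf Z}_{\bf X}$, so ${\bf X}={\bf 0}$ by (\ref{eq:inner}). The map is thus bijective, and there is a unique ${\bf X}$ supported on $I$ such that
$$
 {\bf E}=({\bf 0}\ \ {\bf X})+{\bf E}_1({\bf I}_t\ \ {\bf Z}_{\bf X}).
$$
If $\rk({\bf X})>t$, then ${\bf c}_{\bf X}$ is a nonzero codeword and
$$
 {\bf E}-{\bf c}_{\bf X}=({\bf E}_1-{\bf Y}_{\bf X})({\bf I}_t\ \ {\bf Z}_{\bf X})
$$
has rank at most $t$. This is a decoder error.

The map ${\bf E}\mapsto({\bf E}_1\ {\bf X})$ is a permutation of $S_{I,\emptyset}$ that preserves column spaces. For either error distribution in the statement, $({\bf E}_1\ {\bf X})$ is therefore distributed as ${\bf E}$. If ${\bf E}$ is uniform in $S_{I,\emptyset}$, then $t+1$ given rows of ${\bf X}$ in $I$ are linearly independent with probability greater than $1-q^{(t+1)-(n-t)}$. This proves (\ref{eq:rows}). If the column space is prescribed, choose $t+1$ coordinates onto which it projects surjectively. The corresponding rows of $({\bf E}_1\ {\bf X})$ are uniform conditioned on being linearly independent. This conditioning cannot lower the probability that their parts in ${\bf X}$ are linearly independent.
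\end{proof}

\begin{corollary}\label{cor:fixed}
Let $n=3t+1$ and $m\geq16t^2+19t+5$, and fix a set $I$ of $t+1$ rows. Some MRD code with minimum distance $2t+1$ has a codeword at which $P_E(t;I,\emptyset)>1-q^{-t}$.
\end{corollary}
\begin{proof}
Take $\mathcal I=\{I\}$ and $v=t+1$, and let $\Phi$ be the projection onto the coordinates in $I$.
\end{proof}

\begin{corollary}\label{cor:all}
Let $v>t$ and $6vn\leq m\leq q^{(n-2t)/(2v)-1}$. Some MRD code with minimum distance $2t+1$ has a codeword at which
$$
 P_E(t;I,\emptyset)>1-q^{2t+1-n}>1-q^{-t}
$$
for every set $I$ of rows with $t<|I|\leq v$.
\end{corollary}
\begin{proof}
The hypothesis gives $(qm)^{2v}\leq q^{n-2t}$, and in particular $n-2t\geq2v$. Choose the columns of $\Phi$ one by one, each time avoiding the at most $(qm)^{2v-1}$ combinations of $2v-1$ or fewer earlier columns. Then any $2v$ columns are linearly independent. The family $\mathcal I$ of all the sets in the statement has at most $m^v$ members, so $2\log_q|\mathcal I|\leq n$. The right-hand side of (\ref{eq:m}) is thus at most $(4t+4+2v)n\leq6vn$.
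\end{proof}

For $v=t+1$, the hypothesis of Corollary~\ref{cor:all} can be met with $n=O(t\log t)$ and $m=O(t^2\log t)$. The corollary also applies when rows and columns are equally likely to be corrupted, as supposed in \cite{gy06}. Choose $u$ of the $m+n$ lines uniformly, where $t<u\leq v$. They are all rows with probability at least $1-vn/m$. Hence, for $m=n^2$ and $n\to\infty$ with $q,t,v$ fixed, the decoder error probability tends to one. For the same code and codeword, a uniform error of rank $u$ causes a decoder error with probability less than $\kappa_0^2q^{-t(m-n+t)}$ \cite{gy09}, which tends to zero.

We next show that linear codes cannot behave in this way.

\begin{proposition}\label{prop:linear}
If $C$ is $\GF(q)$-linear with minimum distance at least $2t+1$ and $|I|=t+1$, then
$$
 P_E(t;I,\emptyset)\leq2\kappa_0q^{-t}<7q^{-t}.
$$
\end{proposition}
\begin{proof}
We may assume $C\neq\{{\bf 0}\}$, so that $n>2t$. For a subspace $D$ of $\GF(q)^n$, let $C_D$ be the subcode in which all rows of $\pi({\bf c})$ lie in $D$. The minimum distance gives three facts. If $\dim D<t$, then $C_D=\{{\bf 0}\}$. If $\dim D=t$, one row of $I$ modulo $D$ determines a word of $C_D$, so $|C_D|\leq q^{n-t}$. If $\dim D=2t$, the rows of $I$ modulo $D$ determine it, so $|C_D|\leq q^{(t+1)(n-2t)}$.

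Call a $t$-dimensional subspace $W$ heavy if $|C_W|>q^{n-2t}$. Suppose that the proportion of heavy subspaces is at least $q^{-t}$. By repeated averaging there are subspaces $D_t\supset\cdots\supset D_0$ with $\dim D_j=t+j$, inside each of which this proportion is at least $q^{-t}$. In particular, $D_0$ is heavy. For $j\geq1$, the proportion of $t$-dimensional subspaces of $D_j$ that lie in $D_{j-1}$ is $(q^j-1)/(q^{t+j}-1)<q^{-t}$. So some heavy $W_j\subset D_j$ is not contained in $D_{j-1}$. Then $C_{W_j}\cap C_{D_{j-1}}=C_{W_j\cap D_{j-1}}=\{{\bf 0}\}$, and hence $|C_{D_j}|>q^{n-2t}|C_{D_{j-1}}|$. This yields $|C_{D_t}|>q^{(t+1)(n-2t)}$, a contradiction.

The average of $|C_W|$ over the $t$-dimensional subspaces is therefore at most $2q^{n-2t}$. Every nonzero codeword has $\rk(\pi({\bf c}))\geq t$, so Lemma~\ref{lemma:one} gives
$$
 P_E(t;I,\emptyset)\leq2{n\brack t}q^{n-2t}q^{-(t+1)(n-t)}\leq2\kappa_0q^{-t}.
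$$
\end{proof}

\section{Worst-case decoder error probability in case of crisscross errors}\label{sec:general}
We now allow both rows and columns to be corrupted, and we maximize over all codes. Throughout this section, $\varepsilon=q^{-t-4}$. We begin with the construction.

\begin{proposition}\label{prop:lower}
Let $12t\leq n\leq m$ and $t<a+b\leq2t$. Then
\begin{equation}\label{eq:lower}
 P^*(t;a,b)>(1-\varepsilon)\,q^{-\max\{b(b+\delta),\,a(a-\delta)\}}.
\end{equation}
This bound is achieved by a code with at least $(1-q^{-n^2/2})q^{m(n-2t)}$ codewords.
\end{proposition}
\begin{proof}
Let $I$ and $J$ be the first $a$ rows and the first $b$ columns. Put $N=\min\{n-b,m-a\}-t$, so that $N\geq9t\geq2t+u$. Take a transposed Gabidulin code of $(2t+u)\times N$ matrices with distance $2t+1$. Split each codeword into blocks ${\bf X}_1,{\bf X}_2,{\bf Y}_1,{\bf Y}_2$ of $a,t,b,t$ rows respectively. The $u$ rows of ${\bf X}_1$ and ${\bf Y}_1$ take each value exactly once. Keep the $A(N,u)$ codewords for which they are linearly independent.

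Append zero columns so that the ${\bf X}_i$ have $n-b-t$ columns and the ${\bf Y}_i$ have $m-a-t$ columns, and form the $m\times n$ matrix
$$
 {\bf c}=\begin{pmatrix}
 {\bf 0}&{\bf 0}&{\bf X}_1\\
 {\bf 0}&{\bf I}_t&{\bf X}_2\\
 {\bf Y}_1^T&{\bf Y}_2^T&{\bf Y}_2^T{\bf X}_2
 \end{pmatrix}.
$$
Elimination with the block ${\bf I}_t$ shows that $\rk(\pi({\bf c}))=t$ and $\rk({\bf c})=t+a+b\geq2t+1$.

The difference of two such matrices has a zero upper left block of size $(a+t)\times(b+t)$. Its rank is thus at least the sum of the ranks of its upper right and lower left blocks. Up to transposition and padding, these blocks partition the rows of a nonzero Gabidulin codeword, so the sum is at least $2t+1$.

These matrices and ${\bf 0}$ hence form a code $L$ with distance at least $2t+1$. Its decoding balls are disjoint, so Lemma~\ref{lemma:one} and (\ref{eq:A}) give
$$
 P_E(t;I,J)=A(N,u)p_0>(1-q^{u-N})q^{uN}p_0.
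$$
Here $q^{u-N}\leq q^{-7t}\leq\varepsilon$. The bound (\ref{eq:lower}) now follows from
\begin{equation}\label{eq:identity}
\begin{split}
 q^{u(n-b-t)}p_0&=q^{-b(b+\delta)},\\
 q^{u(m-a-t)}p_0&=q^{-a(a-\delta)}.
\end{split}
\end{equation}

To enlarge $L$, take a uniformly random translate of an MRD code with distance $2t+1$ and delete its words within distance $2t$ of $L$. By (\ref{eq:V}) and $n\geq12t$, the expected proportion deleted is at most
$$
 |L|V_{2t}q^{-mn}\leq\kappa_0q^{2tn-(n-2t)^2}\leq\kappa_0q^{-19n^2/36}\leq q^{-n^2/2}.
$$
Fix a translate that loses no more than this, and add its remaining words to $L$. The distance stays at least $2t+1$, and the decoder error probability does not decrease.
\end{proof}

For the converse, define
$$
 F(g,\delta)=\kappa_{t-g}\,q^{-g(g+\delta)},\qquad0\leq g\leq t.
$$
The next bound allows $m<n$, so that it also applies to transposed codes.

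\begin{proposition}\label{prop:upper}
Let $m,n\geq12t$ and $|\delta|\leq t$. If $b\geq2t$, or if both $a<2t$ and $b<2t$, then
$$
 P^*(t;a,b)\leq(1+\varepsilon)F(\min\{b,t\},\delta).
$$
\end{proposition}
\begin{proof}
First let $b\geq2t$. Fix the error ${\bf E}$ outside $2t$ of the corrupted columns. For each ${\bf e}$ of rank at most $t$, at most one value of these columns makes ${\bf E}-{\bf e}$ a codeword. By (\ref{eq:V}), the decoder error probability is at most $V_tq^{-2tm}\leq F(t,\delta)$.

Now let $a,b<2t$ and $g=\min\{b,t\}$. By (\ref{eq:s}), Lemmas~\ref{lemma:one} and~\ref{lemma:count} cover every codeword that can cause a decoder error. Multiplying their bounds and using the first identity in (\ref{eq:identity}), we find
$$
 P_E(t;I,J)\leq F(g,\delta)\sum_{s=0}^{u}\binom{u}{s}q^{s(M-2n+t+a+3b-2s)}.
$$
We have $M\leq n+t$ and $a+3b\leq8t-4$. For $s\geq1$, the factor multiplying $s$ in the exponent is thus at most $10t-6-n\leq-2t-6$. Since $u<4t\leq q^{t+1}$, the sum is at most
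$$
 (1+q^{-2t-6})^{u}\leq\exp(q^{-t-5})\leq1+\varepsilon.
$$
\end{proof}

Applying Proposition~\ref{prop:upper} to a code and to its transpose shows that (\ref{eq:lower}) is tight for each pattern with at most $t$ lines in each direction.

\begin{corollary}\label{cor:ab}
Let $n\geq12t$, $0\leq\delta\leq t$, $a\leq t$, $b\leq t$ and $a+b>t$. Then
$$
 1-\varepsilon<P^*(t;a,b)\,q^{\max\{b(b+\delta),\,a(a-\delta)\}}<4.
$$
\end{corollary}

Finally, we maximize over all patterns.

\begin{proposition}\label{prop:main}
Let $12t\leq n\leq m$, and put
$$
 \alpha=\left\lceil\frac{t+1+\delta}{2}\right\rceil,\qquad
 \beta=\left\lceil\frac{t+1-\delta}{2}\right\rceil.
$$
If $\delta<t$, then
\begin{equation}\label{eq:main}
 1-\varepsilon<P^*(t)\,q^{\alpha\beta}\leq(1+\varepsilon)\kappa_{t-\alpha}<4.
\end{equation}
If $\delta>t$, then $P^*(t)>1-\varepsilon$.
\end{proposition}
\begin{proof}
For $\delta>t$, apply Proposition~\ref{prop:lower} with $a=t+1$ and $b=0$.

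Let $\delta<t$. Then $\alpha-\beta=\delta$, $\beta\leq\alpha\leq t$ and $\alpha+\beta\in\{t+1,t+2\}$. For the lower bound, apply Proposition~\ref{prop:lower} with $a=\alpha$ and $b=t+1-\alpha\leq\beta$. This gives $a(a-\delta)=\alpha\beta\geq b(b+\delta)$.

For the upper bound we may assume $a+b>t$, so that $a\geq\alpha$ or $b\geq\beta$. For $\eta=\pm\delta$, $g<t$ and $2g+\eta\geq0$, we have
$$
 \frac{F(g+1,\eta)}{F(g,\eta)}=\frac{q^{-(2g+1+\eta)}}{1-q^{g-t}}\leq1.
$$
If $b\geq2t$, or if $a,b<2t$ and $b\geq\beta$, Proposition~\ref{prop:upper} therefore gives
$$
 P^*(t;a,b)\leq(1+\varepsilon)F(\beta,\delta)=(1+\varepsilon)\kappa_{t-\beta}q^{-\alpha\beta}.
$$
Otherwise $a\geq2t$, or $a,b<2t$ and $a\geq\alpha$. The same proposition, applied to the transposed code, then gives
$$
 P^*(t;a,b)\leq(1+\varepsilon)F(\alpha,-\delta)=(1+\varepsilon)\kappa_{t-\alpha}q^{-\alpha\beta}.
$$
We conclude by $\kappa_{t-\beta}\leq\kappa_{t-\alpha}<3.47$ and $\varepsilon\leq1/32$.
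\end{proof}

The bounds $1-\varepsilon$ and $(1+\varepsilon)\kappa_{t-\alpha}$ in (\ref{eq:main}) both tend to one as $t-\delta\to\infty$. In particular, square arrays with $n\geq12t$ satisfy
$$
 P^*(t)=\left(1+O(q^{-t/2})\right)q^{-\lceil(t+1)/2\rceil^2}.
$$

Our results leave some cases open. For $\delta=t$, Proposition~\ref{prop:lower} only gives $P^*(t)>(1-\varepsilon)q^{-t-1}$. The codes of that proposition are nearly MRD, and we do not know whether square codes that are exactly MRD can match (\ref{eq:main}). We also do not determine the worst case for linear codes, or for a uniformly random transmitted codeword.

\section{Numerical Results}\label{sec:numerical}
We evaluate the bounds for $q=2$. Table~\ref{tab:square} compares the bound of \cite{gy06} for errors of equal rank with the bounds (\ref{eq:main}) for square arrays. Already for $t=3$, the worst case of crisscross errors exceeds the equal rank bound. For $t=9$ it does so by a factor greater than $2^{52}$.

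\begin{table}[htp]
\caption{Square arrays with $q=2$ and $m=n\geq12t$.}\label{tab:square}
\centering
\begin{tabular}{c|c|c|c}
$t$ & equal rank bound & $P^*(t)$ at least & $P^*(t)$ at most\\ \hline
3 & $12\cdot2^{-9}$ & $0.99\cdot2^{-4}$ & $1.75\cdot2^{-4}$\\
5 & $12\cdot2^{-25}$ & $0.99\cdot2^{-9}$ & $1.31\cdot2^{-9}$\\
7 & $12\cdot2^{-49}$ & $0.99\cdot2^{-16}$ & $1.14\cdot2^{-16}$\\
9 & $12\cdot2^{-81}$ & $0.99\cdot2^{-25}$ & $1.07\cdot2^{-25}$
\end{tabular}
\end{table}

Table~\ref{tab:mrd} lists the MRD codes of Corollary~\ref{cor:fixed}. By \cite{gy08}, these codes obey the equal rank bounds of Table~\ref{tab:square} at every codeword. Yet at one codeword they miscorrect most errors in the prescribed $t+1$ rows.

\begin{table}[htp]
\caption{Binary MRD codes with $t+1$ prescribed rows corrupted.}\label{tab:mrd}
\centering
\begin{tabular}{c|c|c|c}
$t$ & $n$ & $m$ & $P_E(t;I,\emptyset)$ at least\\ \hline
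3 & 10 & 206 & 0.875\\
5 & 16 & 500 & 0.968\\
7 & 22 & 922 & 0.992\\
9 & 28 & 1472 & 0.998
\end{tabular}
\end{table}

\end{document}
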